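\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\hf}{\hat{f}}
\newcommand{\tf}{\tilde{f}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ex}{ex}
\allowdisplaybreaks

\title{Frequentist Coverage of Bayesian Bootstrap Bands\\ for Normal Location Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui and Walker extended the Bayesian bootstrap to mixture models by randomizing the weights and locations of the nonparametric maximum likelihood estimator. We prove that the resulting simultaneous credible band is an asymptotically valid confidence band for the mixing distribution function. The kernel is normal with known standard deviation $\sigma$, which may be fixed or tend to zero at any rate. The mixing density is uniformly continuous and, unless $\sigma=o(\log^{-2}n)$, is bounded below by a power-law function. The lower bound can be dropped if a vanishing fraction of the data is replaced by synthetic heavy-tailed draws. The limiting coverage is exactly nominal when $\sigma=o(\sqrt{\log n/n})$, is larger than nominal and given by an explicit formula at that scale, and equals one above it. The width has the best possible order under these assumptions. Moving the locations is essential: if only the weights are randomized, coverage tends to zero above the same scale.
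\end{abstract}

\noindent Keywords: Credible band; Deconvolution; Martingale posterior; NPMLE.

\section{Introduction}

The Bayesian bootstrap (BB) of \cite{Rubin} places Dirichlet weights on the observations. One reason for trusting it is that it is also a frequentist procedure. For continuous data, the band around the empirical distribution function which contains a BB draw with probability $1-\alpha$ contains the truth with probability tending to $1-\alpha$; see \cite{Lo}.

Cui and Walker \cite{CW} carried the construction over to mixing distributions. Their Bayesian bootstrap for mixture models (BBM) starts at the nonparametric maximum likelihood estimator (NPMLE). It repeatedly simulates an observation from the current mixture and takes a gradient step in the weights and locations of the atoms. They proved convergence and asymptotic exchangeability. In their simulations the true mixing distribution function lies within the range of the draws, but they give no result on coverage.

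There is a good reason to expect failure. The algorithm moves the weights and locations by amounts of order at most $n^{-1/2}$, while normal deconvolution has logarithmic rates \cite{Fan}. We show that the simultaneous band is valid nevertheless.

Let the kernel be normal with known, bounded standard deviation $\sigma=\sigma_n$, and let the mixing density $g$ be uniformly continuous. Assume either that $g(x)\ge c(1+|x|)^{-A}$ for some $c,A>0$, or that $\sigma\log^2n\to0$. The band of constant half-width around the NPMLE, with credibility $1-\alpha$, then behaves as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & Order of & \multicolumn{2}{c}{Limiting coverage}\\
Noise level & BBM width & BBM & Weights only\\
\midrule
$\sigma\ll\sqrt{\log n/n}$ & $n^{-1/2}$ & $1-\alpha$ & $1-\alpha$\\
$\sigma\sim \mathrm{const}\cdot\sqrt{\log n/n}$ & $n^{-1/2}$ & explicit, $>1-\alpha$ & explicit, $<1-\alpha$\\
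$\sigma\gg\sqrt{\log n/n}$, e.g.\ fixed & $\sigma/\sqrt{\log n}$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\noindent After a small modification of the data, the table holds for every uniformly continuous $g$ at every noise level (Corollary~\ref{cor:pad}).

The explanation is a factor of two. Apart from a root-$n$ sampling error, the true distribution function passes through the middle of the largest steps of the NPMLE, and the uniform error of the NPMLE is \emph{half} its largest jump. On the other hand, shifting a step function by a tiny amount changes it in the uniform norm by a \emph{whole} jump. The location update thus measures the deconvolution error by the size of the atoms.

\subsection{Uncertainty for a mixing distribution}

The BBM is a predictive resampling scheme in the sense of \cite{FHW}. With frozen locations it is Newton's algorithm, for which \cite{FP} derive asymptotic credible intervals under the law generated by the algorithm itself. Frequentist asymptotics for parametric schemes are given in \cite{FY}. General schemes can undercover \cite{FW}, and \cite{WFF} restore conservative coverage by bagging, for differentiable functionals under root-$n$ conditions. Those conditions exclude the mixing distribution function at fixed $\sigma$.

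For the NPMLE, global rates are known for the mixture density \cite{Zhang} and for the mixing distribution in Wasserstein distance \cite{SGS}. For sub-Gaussian mixing distributions the number of atoms is $O(\log n)$ \cite{PW}. These bounds do not compare the error with the atom sizes, for which sharp local constants are needed. The discreteness of the NPMLE is usually regarded as an obstacle to inference, and \cite{KS} smooth the estimator for this reason. Other approaches use deconvolution kernels with a bandwidth \cite{AKOW}, optimization over a confidence set of mixing distributions \cite{IW}, or bias correction when the noise is small \cite{JW}. The band studied here has no tuning parameter, and discreteness is what makes it work.

Several tools are borrowed. Counting the atoms of the NPMLE by Jensen's formula is the idea of \cite{PW}. The use of Beurling's function to bound a distribution function is described in \cite{Vaaler}. The dimension count in Lemma~\ref{lem:heavy} is in the manner of \cite{Landau}, and the oscillating alternatives in Theorem~\ref{thm:width} are in the manner of \cite{Fan}. The comparison between error and jump size resembles the Chebyshev--Markov--Stieltjes inequalities for Gaussian quadrature.

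\subsection{Nonparametric mixture model}

Let $\phi$ be the standard normal density and $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$. The data $y_1,\ldots,y_n$ are independent with density
$$p(y;G_0)=\int\phi_\sigma(y-\theta)\,dG_0(\theta).$$
By a change of units we take $0<\sigma=\sigma_n\le1$. We identify distributions with their distribution functions, and $\|\cdot\|$ is the supremum norm on $\R$. We use the following result of \cite{Lindsay}.

\begin{theorem}[Characterization of the NPMLE]\label{thm:lindsay}
The likelihood has a maximizer over all distributions on $\R$ of the form $\hG(t)=\sum_{j=1}^r\hat w_j1(\hat\theta_j\le t)$, with $r\le n$, $\hat w_j>0$ and $\hat\theta_1<\cdots<\hat\theta_r$. It satisfies
$$\frac1n\sum_{i=1}^n\frac{\phi_\sigma(y_i-\theta)}{p(y_i;\hG)}\le1\qquad(\theta\in\R),$$
with equality at every $\hat\theta_j$.
\end{theorem}

Section~\ref{sec:band} defines the algorithm and the band. Section~\ref{sec:theory} contains the theory, leading to the main results, Theorems~\ref{thm:limit} and~\ref{thm:cover}. Section~\ref{sec:ill} treats particular cases, and Section~\ref{sec:disc} discusses the limitations.

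\section{The Bayesian bootstrap band for mixture models}\label{sec:band}

Start from $w_{j,n}=\hat w_j$ and $\theta_{j,n}=\hat\theta_j$. For $m\ge n$ write $G_m(t)=\sum_jw_{j,m}1(\theta_{j,m}\le t)$, $p_m=p(\cdot\,;G_m)$ and $\eta_m=1/(m+1)$. Draw $y_{m+1}$ from $p_m$, put
$$\pi_{j,m}=w_{j,m}\phi_\sigma(y_{m+1}-\theta_{j,m})/p_m(y_{m+1}),$$
and update by
\begin{align}
w_{j,m+1}&=w_{j,m}+\eta_m(\pi_{j,m}-w_{j,m}),\label{eq:w}\\
\theta_{j,m+1}&=\theta_{j,m}+\eta_m\Delta_{j,m},\qquad
\Delta_{j,m}=\pi_{j,m}(y_{m+1}-\theta_{j,m})/\sqrt{w_{j,m}}.\label{eq:theta}
\end{align}
This is the BBM of \cite{CW}, with the step size prescribed there for a noncompact parameter space. The weights and locations are $L^2$-bounded martingales, and their limits define a draw $G_\infty$. The \emph{weights-only} scheme omits \eqref{eq:theta}.

Fix $0<\alpha<1$. Let $\rho_n$ be the $(1-\alpha)$-quantile of $\|G_\infty-\hG\|$ given the data. The \emph{BBM band} is the usual simultaneous credible band
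$$\hG(t)\pm\rho_n,\qquad t\in\R.$$
We write $\rho_n^\circ$ for the same quantile under the weights-only scheme.

The scales of the problem are
$$L=\log n,\quad N=n\sigma,\quad \Lambda=\sqrt{\log\max(N,e)},\quad
\delta_n=\frac{\pi\sigma}{\Lambda},\quad e_n=\delta_n+n^{-1/2},\quad\kappa_n=\sqrt n\,\delta_n .$$
If $\sigma\sqrt{n/L}\to c\in[0,\infty]$, then $\kappa_n\to\sqrt2\,\pi c$.

\section{Convergence and asymptotic coverage}\label{sec:theory}

We allow $G_0$ to depend on $n$ and denote its density by $g_n$. The conditions are:
\begin{itemize}
\item[(R.1)] $\|g_n-g\|\to0$, where $g$ is a uniformly continuous probability density.
\item[(R.2)] For each $x$ with $g(x)>0$ there is an $A$ such that $g_n\ge L^{-A}$ on $[x-\sigma L^2,x+\sigma L^2]$ for all large $n$.
\end{itemize}
For $g_n=g$, condition (R.2) holds if $\sigma L^2\to0$. It holds for every sequence $\sigma_n$ if $g$ is bounded below by a power-law function. Note that $g$ vanishes at infinity and attains its maximum.

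Let $G$ be the distribution function of $g$, let $\B$ be a standard Brownian bridge, and set
$$M(\kappa)=\sup_{t\in\R}\big\{|\B(G(t))|+\kappa g(t)\big\}.$$
Its $(1-\alpha)$-quantile is $c_\alpha(\kappa)$, so that $c_\alpha(0)$ is the Kolmogorov critical value.

In the proofs we pass to a subsequence along which $\sigma\to\sigma_0\in[0,1]$ and $\kappa_n\to\kappa\in[0,\infty]$. If $\kappa<\infty$, then $\sigma_0=0$. If $\kappa>0$, then for large $n$
\begin{equation}\label{eq:regime}
\sigma\ge c\sqrt{L/n},\qquad N=e^{\Lambda^2}\ge\sqrt n,\qquad L/2\le\Lambda^2\le L .
\end{equation}
Constants $c,C>0$ may change from line to line. We write $X\preceq Y$ if $X\le L^CY$ for large $n$. The symbol $\tau_n$ denotes a nonrandom quantity which is $O(n^{-K})$ for every $K$.

\subsection{The steps of the NPMLE}

In the proofs of this subsection we divide data and parameters by $\sigma$, and multiply probability measures by $n$. Then $G_0$ and $\hG$ become measures $\gamma$ and $\hat\gamma$ of mass $n$, and $\gamma$ has density $Ng_n(\sigma\theta)$. Let $\mu$ be the counting measure of the rescaled data. Identifying densities with measures, put
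$$f=\phi*\gamma,\quad\hf=\phi*\hat\gamma,\quad\nu=\hat\gamma-\gamma,\quad h=\hf-f,\quad\psi=(\hf-\mu)/\hf,$$
and define the entire function
$$D(z)=\int\phi(y-z)\,d\psi(y)=1-\int\frac{\phi(y-z)}{\hf(y)}\,d\mu(y).$$
By Theorem~\ref{thm:lindsay}, $0\le D\le1$ on $\R$, and each atom of $\hat\gamma$ is a zero of $D$ of order at least two. It also follows that $\hf\ge\phi(0)$ at every observation.

A \emph{cell} is an interval $I=(k/L,(k+1)/L]$ with $k\in\mathbb Z$. Let $U_I$ be the closed complex disc of radius $L^{-2/3}$ about its midpoint. If $q$ is analytic on $U_I$, its Taylor polynomial of degree $\lfloor L\rfloor$ approximates it within $\tau_n\sup_{U_I}|q|$ on the concentric disc of radius $1/L$.

Call $I$ \emph{active} if it contains a point $y$ with $\hf(y)\ge\phi(0)$. Inactive cells contain no data. For such a point $y$, the probability measure $\Pi_y(d\theta)=\phi(y-\theta)\hat\gamma(d\theta)/\hf(y)$ satisfies
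$$\int e^{(\theta-y)^2/2}\,d\Pi_y\le n,\qquad \hf(y+t)=\hf(y)\,e^{-t^2/2}\int e^{t(\theta-y)}\,d\Pi_y .$$
Splitting the last integral at $|\theta-y|=2\sqrt L$ shows that, uniformly over active cells,
\begin{equation}\label{eq:flat}
\hf(z)=(1+o(1))\hf(y),\qquad z\in U_I .
\end{equation}
The same holds for $f$ when $f(y)\ge\phi(0)$.

The first lemma controls the fit at every point. It makes no assumption on $G_0$.

\begin{lemma}\label{lem:local}
There are events $\Omega_n$, with probability tending to one, on which
\begin{gather}
\Big|\int_Iq\,d(\mu-f)\Big|\preceq\sqrt{1+f(I)}\,\sup_I|q|+\tau_n\sup_{U_I}|q|,\label{eq:noise}\\
|h(x)|\preceq\sqrt{1+f(x)},\qquad\int_{x-1}^{x+1}D\,d\gamma\preceq1,\label{eq:local}
\end{gather}
uniformly over cells $I$, functions $q$ analytic on $U_I$, and $x\in\R$.
\end{lemma}

\begin{proof}
Let $P_k$, $k\le L$, be the Legendre polynomials transferred to $I$, so that $|P_k|\le1$ there. At most $n$ cells have $f(I)>1$. For each of them, Bernstein's inequality gives $|\int_IP_k\,d(\mu-f)|\le10L\sqrt{f(I)}$ outside an event of probability $2n^{-6}$. For the other cells, $P(\mu(I)\ge\lceil L\rceil)\le f(I)/\lceil L\rceil!$, and these bounds sum to $o(1)$. Let $\Omega_n$ be the complement of all these exceptional events. The $k$th Legendre coefficient of a polynomial is at most $2k+1$ times its supremum on $I$. Taylor approximation therefore gives \eqref{eq:noise}.

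Put $s_I=\|h\|_{L^2(I)}$. The $P_k$ are uniformly bounded within distance $L^{-3}$ of $I$, and $|h|\le2n$ on $U_I$. Taylor approximation, Legendre expansion and Cauchy--Schwarz give
\begin{equation}\label{eq:nik}
|h(z)|\le CL^{3/2}s_I+\tau_n\qquad\text{if }\operatorname{dist}(z,I)\le L^{-3}.
\end{equation}

Let $\tf=\hf$ on active cells and $\tf=1$ on the others, so that $|\tf-\hf|\le1$. Fix $x$, and set
$$\ell=L^6,\qquad u(\theta)=\{1+(\theta-x)^2/\ell^2\}^{-1},\qquad h_u=\phi*(u\nu).$$
Let $\tf_I\ge1/3$ and $u_I$ be the values of $\tf$ and $u$ at the midpoint of $I$. Since $D$ vanishes on the support of $\hat\gamma$,
$$-\int uD\,d\gamma=\int uD\,d\nu=\int h_u\,dy-\int (h_u/\tf)\,d\mu .$$
Rearranging,
\begin{equation}\label{eq:energy}
\int uD\,d\gamma+\int\frac{h_uh}{\tf}\,dy=\int\frac{h_u}{\tf}\,d(\mu-f)+\int\frac{h_u(\hf-\tf)}{\tf}\,dy .
\end{equation}

We next compare $h_u$ with $uh$ at a point $y\in I$. The moments $m_j=\int(\theta-y)^j\phi(y-\theta)\,d\nu(\theta)$ have exponential generating function $e^{t^2/2}h(y+t)$. By \eqref{eq:nik} and Cauchy's estimate,
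$$|m_j|\le L^{4j}(CL^{3/2}s_I+\tau_n),\qquad j\le L.$$
On the disc of radius $\ell/2$ about $y$ we have $|u|\le4u(y)$. Hence the $j$th Taylor coefficient of $u$ at $y$ is at most $4u(y)(2/\ell)^j$ in modulus. With $J=\lfloor L\rfloor$, the remainder after $J$ terms is at most $Cu(y)(4|\theta-y|/\ell)^J$ for all real $\theta$. For $|\theta-y|\le\ell/4$ this follows by summing the series, and otherwise it follows from $u(\theta)\le2u(y)\{1+(\theta-y)^2/\ell^2\}$. The remainder contributes at most $u(y)\tau_n$ to $h_u(y)$. Therefore
$$|h_u-uh|\le Cu_I(L^{-1/2}s_I+\tau_n)\quad\text{on }I,$$
and so, using \eqref{eq:flat},
\begin{equation}\label{eq:coercive}
\int_I h_uh/\tf\,dy\ge c\,u_Is_I^2/\tf_I-u_I\tau_n .
\end{equation}

The restriction of $h_u/\tf$ to $I$ extends analytically to $U_I$, where it is bounded by $Cnu_I$. On $I$ its modulus is $\preceq u_I(s_I/\tf_I+\tau_n)$. Also $1+f(I)\le C\tf_I+s_I$. By \eqref{eq:noise} and Young's inequality, the contribution of $I$ to the right side of \eqref{eq:energy} is at most
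$$L^Cu_I\big\{s_I\tf_I^{-1/2}+s_I^{3/2}\tf_I^{-1}+1\big\}\le\tfrac c2\,u_Is_I^2/\tf_I+L^{C'}u_I,$$
with $c$ as in \eqref{eq:coercive}. Since $\sum_Iu_I\preceq1$, we obtain
$$\int uD\,d\gamma+\sum_Iu_Is_I^2/\tf_I\preceq1 .$$
This gives the second bound in \eqref{eq:local}. With \eqref{eq:nik} it also gives $h(x)^2\preceq1+f(x)+|h(x)|$, which implies the first.
\end{proof}

The next two lemmas are stated in the original units. Let $F_n$ and $F_0$ be the empirical and true distribution functions of the data, and put
$$a=\sigma/L,\qquad Z(t)=(F_n-F_0)(a\lfloor t/a\rfloor).$$
Note that $a=o(\delta_n)$ and $\|Z\|=O_P(n^{-1/2})$. If (R.1) holds and $\sigma\to0$, Donsker's theorem gives $\sqrt nZ\Rightarrow\B\circ G$ in $\ell^\infty(\R)$.

\begin{lemma}\label{lem:upper}
Assume (R.1). On $\Omega_n$, uniformly in $t$ and in $|s-t|\le\sigma$,
\begin{gather}
|\hG(t)-G_0(t)-Z(t)|\le\delta_ng(t)+o(e_n),\qquad Z(s)-Z(t)=o(e_n),\label{eq:upper}\\
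\hG([t-2a,t+2a])\le2\delta_ng(t)+o(e_n).\label{eq:jump}
\end{gather}
\end{lemma}

\begin{proof}
We work in the rescaled units. Since $f\le CN$, we have $\|h\|\preceq\sqrt{1+N}$. Put $t'=\lfloor Lt\rfloor/L$ and $\xi(t)=(\mu-f)(-\infty,t']=nZ(\sigma t)$. By \eqref{eq:noise}, $|\xi(s)-\xi(t)|\preceq\sqrt{1+N}$ for $|s-t|\le1$.

Let $q(y)=\Pi_y(-\infty,t']$, where $\Pi_y$ is now defined for all $y$. As $D=0$ at the atoms, $\int q\,d\mu=\hat\gamma(-\infty,t']=\int q\hf\,dy$. Consequently
$$\int_{-\infty}^{t'}h\,dy-\xi(t)=\int\{q(y)-1(y\le t')\}\,d(\mu-\hf)(y).$$
The integrand is bounded in modulus by $\min\{1,n\phi(y-t')/\hf(y)\}$. Thus cells at distance more than $L$ from $t'$ contribute $\tau_n$ in total. Each of the remaining $O(L^2)$ cells contributes at most $1$ if it is inactive. If it is active, it contributes $\preceq\sqrt{1+N}$ by \eqref{eq:flat}--\eqref{eq:local}. Hence
\begin{equation}\label{eq:KW}
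\Big|\int_{-\infty}^th\,dy-\xi(t)\Big|\preceq\sqrt{1+N}.
\end{equation}

For $1\le\lambda\le\sqrt L$, take a smooth even cutoff which equals one on a neighborhood of $[-\lambda,\lambda]$, vanishes for $|\omega|\ge\lambda+1/\lambda$, and has $j$th derivative $O(\lambda^j)$. Let $k$ have Fourier transform $e^{\omega^2/2}$ times this cutoff. Then $\int k=1$ and $\int(1+|y|)|k(y)|\,dy\preceq e^{\lambda^2/2}$. If $b$ is entire of exponential type at most $\lambda$ and bounded on $\R$, then $\phi*k*b=b$, so
\begin{equation}\label{eq:deconv}
\int b\,d\nu=\int(k*b)\,h\,dy .
\end{equation}

Beurling's function \cite{Vaaler} has exponential type $2\pi$, is bounded on $\R$, and majorizes the sign function with integrated excess $1$. Reflecting and rescaling it gives functions $b_\pm$ of type $\lambda$ with
$$b_-\le1_{(-\infty,t]}\le b_+,\qquad \|b_\pm-1_{(-\infty,t]}\|_{L^1}=\pi/\lambda .$$
Each difference $b_\pm-1_{(-\infty,t]}$ is a fixed function of $\lambda(\theta-t)$. So, if $\sigma/\lambda\to0$, (R.1) gives
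$$\int|b_\pm-1_{(-\infty,t]}|\,d\gamma=\frac{\pi N}\lambda\{g(\sigma t)+o(1)\}$$
uniformly in $t$. Moreover $\|k*b_\pm-1_{(-\infty,t]}\|_{L^1}\preceq e^{\lambda^2/2}$. Since $\hat\gamma(-\infty,t]$ lies between $\int b_-\,d\hat\gamma$ and $\int b_+\,d\hat\gamma$, \eqref{eq:KW} and \eqref{eq:deconv} yield
$$|\nu(-\infty,t]-\xi(t)|\le\frac{\pi N}{\lambda}\{g(\sigma t)+o(1)\}+L^Ce^{\lambda^2/2}\sqrt{1+N}.$$

If $N\le n^{1/4}$, take $\lambda=1$; the right side is then $o(\sqrt n)$. Otherwise take $\lambda=\Lambda-\sqrt\Lambda$; the last term is then at most $L^CNe^{-\Lambda^{3/2}/2}=o(N/\Lambda)$. In both cases $L^C\sqrt{1+N}=o(ne_n)$. Dividing by $n$ proves \eqref{eq:upper}. Applying \eqref{eq:upper} at the two ends of the interval, whose $G_0$-mass is $O(a)=o(\delta_n)$, proves \eqref{eq:jump}.
\end{proof}

The bound \eqref{eq:upper} would be of no use for coverage if the NPMLE had many small atoms. The main step of the paper is to show that \eqref{eq:jump} is attained.

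\begin{lemma}\label{lem:heavy}
Assume (R.1), (R.2) and $\kappa>0$, and let $g(x_0)>0$. On events with probability tending to one, $\hG$ has an atom with
$$\hat\theta_j=x_0+o(\sigma),\qquad\hat w_j=(2+o(1))\,\delta_ng(x_0).$$
We call it a heavy atom at $x_0$.
\end{lemma}

\begin{proof}
We work on $\Omega_n$ in the rescaled units, with the origin moved to $x_0/\sigma$, and use \eqref{eq:regime} throughout. On $[-L^2,L^2]$, both $f$ and the density of $\gamma$ are $\succeq N$. By \eqref{eq:local}, $\hf/f\to1$ uniformly there, so the cells there are active. On all of $\R$ we have $f,\hf\le CN$. Hence $\gamma$ and $\hat\gamma$ give mass at most $CN$ to each unit interval.

For an interval $J$, let $\#J$ be the number of atoms of $\hat\gamma$ in $J$, and define the excess
$$\ex(J)=\#J-\Lambda|J|/(2\pi).$$
Put $R=\Lambda^{1/4}$. We bound the excess from below in Step 1 and from above in Steps 2--4.

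\medskip\noindent\emph{Step 1: $\ex(J)\ge-C\Lambda^{3/4}$ for all intervals $J\subset[-2R,2R]$.}
Let $\lambda_0=(\Lambda-3\sqrt\Lambda)/2$. Let $x_1,\ldots,x_d$ be the points of $(\pi/\lambda_0)\mathbb Z$ at distance at least $\Lambda^{-1/4}$ from the complement of $J$. Then $d\ge\Lambda|J|/(2\pi)-C\Lambda^{3/4}$, so it suffices to show $\#J\ge d$.

Fix a real Schwartz function $S$ of exponential type $1$ with $S(0)=1$. With $\sinc t=\sin t/t$, consider
$$q(\theta)=\sum_{i=1}^dc_i\sinc(\lambda_0(\theta-x_i))\,S(\sqrt\Lambda(\theta-x_i)),$$
so that $q(x_i)=c_i$. If $\#J<d$, we can choose real $c_i$ with $\max|c_i|=1$ such that $q$ vanishes at all atoms in $J$.

Since $\|q'\|\preceq1$, we have $\int q^2d\gamma\succeq N$. Outside $J$, the decay of $S$ gives $|q(\theta)|\le C_KL^{-K}\sum_i(1+|\theta-x_i|)^{-2}$ for every $K$. Thus $\int q^2d\hat\gamma=O(NL^{-K})$ for every $K$. But $q^2$ has type at most $\Lambda-\sqrt\Lambda$ and $\|q^2\|_{L^1}\preceq1$. So \eqref{eq:deconv} gives $|\int q^2d\nu|\preceq Ne^{-\Lambda^{3/2}/2}$, a contradiction.

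\medskip\noindent\emph{Step 2: the function $H(z)=D(z)e^{-z^2/L}$ satisfies, for a constant $C_1$,}
\begin{equation}\label{eq:growth}
|H(z)|\le L^{C_1}N^{-1}e^{\Lambda|\im z|},\qquad|\im z|\le\Lambda .
\end{equation}
Write $z=x+iv$ with $|v|\le\Lambda$. Since $|\phi(y-z)|=e^{v^2/2}\phi(y-x)$, we always have $|D(z)|\le2e^{v^2/2}$. For $|x|\le L^2/2$, write $\psi=\{h-(\mu-f)\}/\hf$ and apply Lemma~\ref{lem:local} on the cells within distance $L$ of $x$. The other cells contribute $\tau_n$, and we get $|D(z)|\preceq N^{-1/2}e^{v^2/2}\le1$. It follows that $|H(z)|\preceq1$ in the whole strip, and that
$$\mathcal I(v):=\int|H(x+iv)|\,dx\preceq1 .$$
On the real axis, the second bound in \eqref{eq:local} gives $\mathcal I(0)\preceq N^{-1}$. By the three lines theorem $\log\mathcal I$ is convex. As $N=e^{\Lambda^2}$, we obtain $\mathcal I(v)\preceq N^{-1}e^{\Lambda|v|}$. The mean value inequality on discs of radius $1/\Lambda$ now gives \eqref{eq:growth} for $|v|\le\Lambda-1/\Lambda$. For the remaining $v$ it follows from $|H|\preceq1$.

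\medskip\noindent\emph{Step 3: with probability tending to one, there is a point $z_1=x_*+i\Lambda/2$ with}
\begin{equation}\label{eq:contact}
|x_*|\le C\Lambda\sqrt{\log L},\qquad|H(z_1)|\succeq N^{-1/2}.
\end{equation}
Thus \eqref{eq:growth} is attained at $z_1$ up to a power of $L$. The idea is to exhibit a component of the sampling noise, at a frequency just above $\Lambda$, which the mixture cannot fit.

Extend the restriction of $\gamma$ to $[-L^2,L^2)$ periodically and convolve with $\phi$. The Fourier coefficient of the result at $\omega\in(\pi/L^2)\mathbb Z$ is at most $CNe^{-\omega^2/2}$ in modulus. Keeping the terms with $|\omega|\le\Lambda$ gives a nonrandom trigonometric polynomial $T$ with $N\preceq T\le CN$ on $\R$. For every cell $I$ meeting $[-L^2/2,L^2/2]$ we have $|T-f|\preceq\sqrt N$ on $U_I$. By \eqref{eq:flat} for $f$, it follows that $|T|\succeq N$ on these discs.

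By the Fej\'er--Riesz theorem, $T=|Q|^2$ on $\R$, where $Q$ is a polynomial in $e^{i\pi y/L^2}$ having no zeros in the closed unit disc. So $Q$ has frequencies in $[0,\Lambda]$ and coefficients $O(\sqrt N)$. Its reciprocal has an absolutely convergent Fourier series with nonnegative frequencies and coefficients of modulus $\preceq N^{-1/2}$.

Put $s=1+L/4$, $W(y)=e^{-y^2/(2s)}$ and $\omega_0=\Lambda+K(\log L)/\Lambda$, where $K$ is a constant chosen below. Define the nonrandom functions
$$\zeta(y)=e^{i\omega_0y}W(y)/Q(y),\qquad\chi(y)=T(y)\zeta(y)=e^{i\omega_0y}W(y)\overline{Q(y)}.$$
Gaussian integration gives
\begin{gather}
|\phi*(e^{i\omega\cdot}W)|(\theta)\le\exp\Big\{-\frac{\theta^2+s\omega^2}{2(s+1)}\Big\},\label{eq:forward}\\
e^{i\omega\cdot}W=\phi*b_\omega,\qquad b_\omega(\theta)=\sqrt{\frac s{s-1}}\exp\Big\{\frac{-\theta^2+2is\omega\theta+s\omega^2}{2(s-1)}\Big\}.\label{eq:backward}
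\end{gather}

All frequencies of $\zeta/W$ are at least $\omega_0$. Also $\omega_0^2/s=O(1)$ and $e^{-\omega_0^2/2}\le N^{-1/2}L^{-K}$. So \eqref{eq:forward} gives
$$|\phi*\zeta|(\theta)\le L^{C-K}N^{-1}e^{-\theta^2/(2s+2)},$$
with $C$ independent of $K$. Integrating against $\gamma$ and $\hat\gamma$, and fixing $K$ large, we get $\int\zeta f\,dy=o(1)$ and $\int\zeta\hf\,dy=o(1)$.

On the other hand, $\int\zeta\,d\mu$ is a sum of independent, uniformly bounded variables, and $\int|\zeta|^2f\,dy=\int W^2f/T\,dy\ge c\sqrt L$. Its real or its imaginary part therefore has variance at least $c\sqrt L$. By the central limit theorem,
$$\Big|\int\zeta\,d(\hf-\mu)\Big|\ge2$$
with probability tending to one.

Next,
$$\int\zeta\,d(\hf-\mu)-\int\chi\,d\psi=\int\chi\Big(\frac1T-\frac1{\hf}\Big)\,d(\hf-\mu).$$
On cells meeting $[-L^2/2,L^2/2]$ the last integrand has modulus $\preceq N^{-1}$. It extends analytically to $U_I$, where it is bounded by a power of $n$. The other cells contribute $\tau_n$, because of $W$. By Lemma~\ref{lem:local} the difference has modulus $\preceq N^{-1/2}$. Hence $|\int\chi\,d\psi|\ge1$.

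The function $\chi$ is a combination of at most $L^3$ terms $e^{i\omega y}W(y)$, with $0\le\omega\le\omega_0$ and coefficients $O(\sqrt N)$. By \eqref{eq:backward}, $\int e^{i\omega y}W\,d\psi=\int b_\omega D\,d\theta$. Move the last integral to the line $\im\theta=\Lambda/2$. Since $\omega(\omega-\Lambda)\le2K\log L$, on this line we have $|b_\omega(x+i\Lambda/2)|\preceq e^{-2x^2/L}$. Therefore
$$\int|H(x+i\Lambda/2)|\,e^{-x^2/L}\,dx\succeq N^{-1/2}.$$
By \eqref{eq:growth}, the range $|x|>C\Lambda\sqrt{\log L}$ accounts for at most half of this lower bound when $C$ is large. This proves \eqref{eq:contact}.

\medskip\noindent\emph{Step 4: $\ex(J)\le\Lambda^{3/4+o(1)}$ for all intervals $J\subset[-1,1]$.}
The function $F(z)=L^{-C_1}Ne^{i\Lambda z}H(z)$ is bounded by one in the strip $0\le\im z\le\Lambda$, and $\log|F(z_1)|\ge-C\log L$. Seen from $z_1$, the harmonic measure of $[-R/4,R/4]$ in this strip is
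$$\int_{-R/4}^{R/4}\frac{dx}{2\Lambda\cosh(\pi(x-x_*)/\Lambda)}\ge\frac{cR}{\Lambda}\,e^{-C\sqrt{\log L}}=\Lambda^{-3/4-o(1)}.$$
As $\log|F|$ is subharmonic and nonpositive, there is an $x\in[-R/4,R/4]$ with $\log|F(x)|\ge-\Lambda^{3/4+o(1)}$.

Apply Jensen's formula to $H$ on the disc of radius $R$ about $x$. Every atom is at least a double zero, and the mean of $|\im z|$ on the boundary circle is $2R/\pi$. So \eqref{eq:growth} gives
$$2\int_0^R\#[x-t,x+t]\,\frac{dt}t\le\frac{2\Lambda R}\pi-\log|F(x)| .$$
The main terms on the two sides cancel, leaving
$$\int_0^R\ex([x-t,x+t])\,\frac{dt}{t}\le\Lambda^{3/4+o(1)} .$$
By Step 1, the excess in the integrand is at least $-\min(\Lambda t,C\Lambda^{3/4})$. So the integral over $(0,R/2)$ is at least $-C\Lambda^{3/4}\log\Lambda$. For $t\ge R/2$, the interval $[x-t,x+t]$ is the disjoint union of $J$ and two intervals, so its excess is at least $\ex(J)-C\Lambda^{3/4}$. This proves the claim.

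\medskip
To finish, take $J=[-\Lambda^{-1/8},\Lambda^{-1/8}]$. By Step 4, $\#J\le(1+o(1))\Lambda|J|/(2\pi)$. By \eqref{eq:upper} and (R.1),
$$\hat\gamma(J)=\gamma(J)+O(N/\Lambda)=(1+o(1))N|J|g(x_0).$$
Hence some atom in $J$ has $\hat\gamma$-mass at least $(2\pi-o(1))Ng(x_0)/\Lambda$, that is, weight at least $(2-o(1))\delta_ng(x_0)$. The matching upper bound is \eqref{eq:jump}.
\end{proof}

\subsection{The bootstrap sequence}

In this subsection we assume (R.1) and (R.2) and use the original units. Probabilities are conditional on the data, and $E_m$ denotes expectation given $y_{1:m}$. We fix any sequence of data sets which lie in $\Omega_n$, satisfy $\|Z\|\le L^{1/4}n^{-1/2}$, and, when $\kappa>0$, have heavy atoms at the finitely many points under discussion. These requirements hold with probability tending to one. By \eqref{eq:upper}, $\|\hG-G\|\to0$. If $\kappa>0$, then also $\|\hG-G_0\|=o(\sigma)$, by \eqref{eq:regime}.

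We separate the effects of the weights and of the locations by defining
$$\tG_m(t)=\sum_jw_{j,m}1(\hat\theta_j\le t),\qquad Z^*=\tG_\infty-\hG,$$
$$\beta=\sum_j\sup_mw_{j,m}\;1\Big(\sup_m|\theta_{j,m}-\hat\theta_j|>a\Big).$$
For $n\le m\le\infty$ and all $t$,
\begin{equation}\label{eq:sandwich}
\tG_m(t-a)-\beta\le G_m(t)\le\tG_m(t+a)+\beta .
\end{equation}

\begin{lemma}\label{lem:weights}
For both the BBM and the weights-only scheme, $E\beta=o(n^{-1/2})$ and $\sup_m\|\tG_m-\hG\|=O_P(n^{-1/2})$. If $\sigma\to0$, then $\sqrt nZ^*\Rightarrow\B\circ G$ in $\ell^\infty(\R)$.
\end{lemma}

\begin{proof}
For a function $q$,
\begin{equation}\label{eq:bayes}
E_m\{\pi_{j,m}q(y_{m+1})\}=w_{j,m}\int q(\theta_{j,m}+\sigma z)\phi(z)\,dz .
\end{equation}
As $0\le\pi_{j,m}\le1$, this gives $E_m\Delta_{j,m}=0$ and $E_m\Delta_{j,m}^2\le\sigma^2$. By Doob's inequality,
\begin{equation}\label{eq:move}
P\Big(\sup_m|\theta_{j,m}-\hat\theta_j|>a\Big)\le L^2/n .
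\end{equation}

For a set $S$ of labels, a subscript $S$ denotes summation over $j\in S$. We have $E_m\pi_{S,m}=w_{S,m}$ and $E_m|\pi_{S,m}-w_{S,m}|^k\le w_{S,m}$ for $k\ge2$. In particular $Ew_{S,m}^2\le\hat w_S^2+\hat w_S/n$. The inequalities of Rosenthal \cite[Theorem 2.12]{HH} and Doob give
\begin{equation}\label{eq:fourth}
E\sup_m(w_{S,m}-\hat w_S)^4\le Cn^{-2}(\hat w_S^2+\hat w_S/n).
\end{equation}
So $\sup_mw_{j,m}$ has $L^4$ norm at most $C(\hat w_j+1/n)$. H\"older's inequality, \eqref{eq:move} and $r\le n$ yield $E\beta\le C(L^2/n)^{3/4}$.

For any $A\ge1$, the right side of \eqref{eq:fourth} is at most $Cn^{-2}u_S^2$, where $u_j=A\hat w_j+1/(An)$. The maximal inequality of \cite[Theorem 10.2]{Bill} then shows, for each block $S$ of consecutive atoms, that the oscillation of $\sqrt nZ^*$ across $S$ exceeds $\epsilon$ with probability at most $C\epsilon^{-4}u_S^2$.

Taking $A=1$ and all the atoms gives $E\|Z^*\|\le Cn^{-1/2}$. Since $\|\tG_m-\hG\|$ is a submartingale, its supremum is $O_P(n^{-1/2})$. Next, divide $\R$ into $k$ intervals of $G$-mass $1/k$ and take $A=k^{1/4}$. The oscillation exceeds $\epsilon$ on one of them with probability at most $C\epsilon^{-4}k^{-1/2}+o(1)$. Hence $\sqrt nZ^*$ is asymptotically tight.

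Suppose $\sigma\to0$. Generate $y_{m+1}$ by first drawing a label $J_m$ from the current weights. Then $\hat\theta_{J_m}$ has law $\hG$, and $P(|\theta_{J_m,m}-\hat\theta_{J_m}|>a)\le E\beta$. So $y_{m+1}-\hat\theta_{J_m}\to0$ in probability, uniformly in $m$.

Let $S(t)=\{j:\hat\theta_j\le t\}$. Then $\pi_{S(t),m}$ is the conditional expectation of $1(\hat\theta_{J_m}\le t)$ given $y_{1:m+1}$. Therefore
$$E\{\pi_{S(t),m}-1(\hat\theta_{J_m}\le t)\}^2\le E\{1(y_{m+1}\le t)-1(\hat\theta_{J_m}\le t)\}^2\to0$$
uniformly in $m$, because $G$ is continuous. Together with \eqref{eq:fourth}, this shows that the conditional covariance of $\pi_{S(s),m}$ and $\pi_{S(t),m}$ tends to $G(s\wedge t)-G(s)G(t)$ in $L^1$, uniformly in $m$. The martingale increments of $\sqrt nZ^*(t)$ are bounded by $n^{-1/2}$, and $n\sum_{m\ge n}\eta_m^2\to1$. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives convergence of the finite-dimensional distributions.
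\end{proof}

\begin{lemma}\label{lem:sign}
Let $\kappa>0$, and take heavy atoms at $k$ fixed distinct points of $\{g>0\}$. Assume that $k=1$ or $\sigma\to0$. Under the BBM, the signs of their displacements $\theta_{j,\infty}-\hat\theta_j$ converge in law to $k$ independent variables which are uniform on $\{-1,1\}$.
\end{lemma}

\begin{proof}
Let $j$ be the heavy atom at $x$; then $n\hat w_j\ge c\sqrt n$. By \eqref{eq:sandwich}, \eqref{eq:move}, \eqref{eq:fourth} and Lemma~\ref{lem:weights}, there are events with probability tending to one on which, uniformly in $m$,
$$\|G_m-G_0\|=o(\sigma),\qquad w_{j,m}/\hat w_j\to1,\qquad\theta_{j,m}=x+o(\sigma).$$
We work on these events. Integration by parts gives $\|p_m-\phi_\sigma*g_n\|\le C\|G_m-G_0\|/\sigma\to0$. Also $G_m([x-\sigma,x+\sigma])\ge c\sigma$, so $p_m(\theta_{j,m}+\sigma z)\ge c\,\phi(|z|+2)$. By dominated convergence, uniformly in $m$,
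\begin{equation}\label{eq:var}
\frac{E_m\Delta_{j,m}^2}{\sigma\hat w_j}=\frac{w_{j,m}}{\hat w_j}\int\frac{z^2\phi(z)^2\,dz}{p_m(\theta_{j,m}+\sigma z)}\longrightarrow\int\frac{z^2\phi(z)^2\,dz}{(\phi_{\sigma_0}*g)(x+\sigma_0z)}\in(0,\infty),
\end{equation}
where $\phi_0*g=g$.

If $\sigma\to0$, the part of the first integral with $|z|\ge c/\sigma$ tends to zero. Every $y$ is at distance at least $c$ from one of any two of the chosen atoms. Cauchy--Schwarz therefore shows that the conditional correlations between their increments tend to zero.

Finally, \eqref{eq:bayes} gives $E_m\Delta_{j,m}^4\le3\sigma^4/w_{j,m}$. Hence
$$\Big(\frac n{\sigma\hat w_j}\Big)^2\sum_{m\ge n}\eta_m^4E_m\Delta_{j,m}^4\le\frac{C\sigma^2}{n\hat w_j^3}\le\frac{C\Lambda^2}{n\hat w_j}\to0 .$$
By the martingale central limit theorem, the variables $\{n/(\sigma\hat w_j)\}^{1/2}(\theta_{j,\infty}-\hat\theta_j)$ converge jointly to independent, centered, nondegenerate normal variables.
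\end{proof}

\subsection{Coverage}

We can now compare the estimation error with the spread of the bootstrap.

\begin{theorem}[Error and Spread]\label{thm:limit}
Assume (R.1), (R.2) and $\kappa_n\to\kappa\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\kappa<\infty$, then $\sqrt n\|\hG-G_0\|\Rightarrow M(\kappa)$. The conditional law of $\sqrt n\|G_\infty-\hG\|$ converges weakly, in probability, to that of $M(2\kappa)$ for the BBM and to that of $M(0)$ for the weights-only scheme.
\item[(ii)] If $\kappa=\infty$, then $\|\hG-G_0\|/\delta_n\to\|g\|$ in probability. The ratio $\|G_\infty-\hG\|/\delta_n$ tends in probability to $2\|g\|$ for the BBM and to $0$ for the weights-only scheme.
\end{itemize}
In both cases, $\max_j\hat w_j=2\delta_n\|g\|+o_P(e_n)$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{eq:jump} and Lemma~\ref{lem:heavy}. The assertions on the weights-only scheme follow from Lemma~\ref{lem:weights}, since there $G_\infty-\hG=Z^*$.

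For the BBM, Lemma~\ref{lem:weights} shows that $Z^*(s)-Z^*(t)=o_P(e_n)$ uniformly over $|s-t|\le\sigma$. This follows from weak convergence if $\kappa<\infty$, and from $\|Z^*\|=o_P(\delta_n)$ if $\kappa=\infty$. With \eqref{eq:jump} and \eqref{eq:sandwich} we get, uniformly in $t$,
\begin{equation}\label{eq:upperstar}
|G_\infty(t)-\hG(t)-Z^*(t)|\le2\delta_ng(t)+o_P(e_n).
\end{equation}
Now \eqref{eq:upper} and \eqref{eq:upperstar} prove the theorem for $\kappa=0$, and they give the required upper bounds for $\kappa>0$. It remains to prove the lower bounds when $\kappa>0$.

Let $t=\hat\theta_j$ be a heavy atom at $x$. The function $\hG-G_0-Z$ jumps by $2\delta_ng(x)+o(e_n)$ at $t$. By \eqref{eq:upper}, its values at $t-$ and at $t$ must be $-\delta_ng(x)+o(e_n)$ and $\delta_ng(x)+o(e_n)$. Hence
\begin{equation}\label{eq:low1}
\|\hG-G_0\|\ge|Z(x)|+\delta_ng(x)-o_P(e_n).
\end{equation}

By \eqref{eq:jump}, the other atoms in $[t-2a,t+2a]$ have total weight $o(e_n)$. If $\theta_{j,\infty}>t$, then $G_\infty(t)\le\tG_\infty(t+a)-w_{j,\infty}+\beta$. If $\theta_{j,\infty}<t$, then $G_\infty(t-)\ge\tG_\infty(t-2a)+w_{j,\infty}-\beta$. Since $w_{j,\infty}/\hat w_j\to1$ in probability, this gives
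\begin{equation}\label{eq:twosides}
\begin{aligned}
(G_\infty-\hG)(t)&\le Z^*(x)-2\delta_ng(x)+o_P(e_n)&&\text{if the atom moves right},\\
(G_\infty-\hG)(t-)&\ge Z^*(x)+2\delta_ng(x)-o_P(e_n)&&\text{if it moves left}.
\end{aligned}
\end{equation}
If $\kappa=\infty$, let $x$ maximize $g$. By Lemma~\ref{lem:sign} the atom moves with probability tending to one. So \eqref{eq:low1} and \eqref{eq:twosides} prove (ii).

If $0<\kappa<\infty$, take heavy atoms at $k$ distinct points within a small distance $\epsilon$ of $x$. By Lemma~\ref{lem:sign}, both directions occur among them with probability tending to $1-2^{1-k}$. Let $k\to\infty$ and $\epsilon\to0$ after $n\to\infty$. By \eqref{eq:twosides} and the asymptotic equicontinuity of $\sqrt nZ^*$,
\begin{equation}\label{eq:low2}
\|G_\infty-\hG\|\ge|Z^*(x)|+2\delta_ng(x)-o_P(e_n).
\end{equation}
In \eqref{eq:low1} and \eqref{eq:low2}, maximize over a finite subset of $\{g>0\}$, multiply by $\sqrt n$ and pass to the limit. Then let the subset increase to a dense subset of $\{g>0\}$. Because $G(\{g>0\})$ is dense in $[0,1]$, the limiting lower bounds increase to $M(\kappa)$ and $M(2\kappa)$. This proves (i).
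\end{proof}

\begin{theorem}[Asymptotic Coverage]\label{thm:cover}
Assume (R.1) and (R.2), with any sequence $0<\sigma_n\le1$. Then the BBM band satisfies
$$\liminf_{n\to\infty}P\big(\|\hG-G_0\|\le\rho_n\big)\ge1-\alpha .$$
If $\kappa_n\to\kappa<\infty$, then
\begin{align*}
P\big(\|\hG-G_0\|\le\rho_n\big)&\to P\{M(\kappa)\le c_\alpha(2\kappa)\},\\
P\big(\|\hG-G_0\|\le\rho_n^\circ\big)&\to P\{M(\kappa)\le c_\alpha(0)\}.
\end{align*}
Both limits equal $1-\alpha$ when $\kappa=0$. When $\kappa>0$, the first is strictly larger and the second strictly smaller than $1-\alpha$. If $\kappa_n\to\infty$, the two coverage probabilities tend to $1$ and $0$ respectively.
\end{theorem}

\begin{proof}
Let $x$ maximize $g$, so that $0<G(x)<1$. For $0\le\kappa<\infty$,
$$\kappa\|g\|+|\B(G(x))|\le M(\kappa)\le\kappa\|g\|+\sup|\B| .$$
Thus $P\{M(\kappa)\le s\}$ vanishes for $s\le\kappa\|g\|$ and lies in $(0,1)$ for larger $s$. It is log-concave in $s$, because $M(\kappa)$ is a convex function of $\B$ and Gaussian measures are log-concave. So it is continuous, and strictly increasing for $s>\kappa\|g\|$.

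If $\kappa_n\to\kappa<\infty$, Theorem~\ref{thm:limit}(i) therefore gives $\sqrt n\rho_n\to c_\alpha(2\kappa)$ and $\sqrt n\rho_n^\circ\to c_\alpha(0)$ in probability. The two limits follow.

Since $M(0)\le M(\kappa)\le M(2\kappa)$, the first limit is at least $1-\alpha$ and the second at most $1-\alpha$. For strictness, let $\kappa>0$ and consider a continuous path, vanishing at $0$ and $1$, whose maximum modulus $b$ is attained at $G(x)$. For this path the three variables equal $b$, $b+\kappa\|g\|$ and $b+2\kappa\|g\|$. Every neighborhood of the path has positive probability, and $b>0$ is arbitrary. As $c_\alpha(2\kappa)>2\kappa\|g\|$ and $c_\alpha(0)>0$, both events
$$\{M(\kappa)<c_\alpha(2\kappa)<M(2\kappa)\},\qquad\{M(0)<c_\alpha(0)<M(\kappa)\}$$
have positive probability.

If $\kappa_n\to\infty$, Theorem~\ref{thm:limit}(ii) gives $\rho_n/\delta_n\to2\|g\|$ and $\rho_n^\circ/\delta_n\to0$ in probability, while $\|\hG-G_0\|/\delta_n\to\|g\|$. Finally, every subsequence of $(\kappa_n)$ has a further subsequence converging in $[0,\infty]$, which proves the first assertion.
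\end{proof}

The coverage is not obtained by making the band wider than necessary in order of magnitude.

\begin{theorem}[Order of the Width]\label{thm:width}
Under (R.1) and (R.2), $\rho_n=O_P(e_n)$. Conversely, fix $(\sigma_n)$ and $\alpha<1/2$. Let $\bar G_n\pm\bar\rho_n$ be any band whose lower limiting coverage is at least $1-\alpha$ along every sequence $(g_n)$ satisfying (R.1) and (R.2). Then there is no such sequence along which $\bar\rho_n=o_P(e_n)$.
\end{theorem}

\begin{proof}
The first assertion follows from the preceding proof. Suppose that $\bar\rho_n=o_P(e_n)$ under $(g_n)$, and choose $\epsilon_n\to0$ with $\bar\rho_n=o_P(\epsilon_ne_n)$. Along a subsequence with $\kappa_n\to\kappa$, we construct densities $g_n'\ge g_n/2$ with $\|g_n'-g_n\|\to0$ and two further properties. The mixing distribution functions are at distance at least $c\epsilon_ne_n$, and the laws of the samples are at total variation distance $o(1)$. Since $(g_n')$ satisfies (R.1) and (R.2), the band then contains both distribution functions with probability at least $1-2\alpha-o(1)$. This contradicts the choice of $\epsilon_n$.

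If $\kappa<\infty$, it suffices to multiply $g_n$ by $1\pm\epsilon_nn^{-1/2}$ on the two sides of its median.

If $\kappa=\infty$, use the coordinates of Lemma~\ref{lem:heavy} at a point with $g(x_0)>0$. Put
$$b(\theta)=\sinc(\theta)^{2\lceil\sqrt\Lambda\rceil}\sinc(\theta/L)^{2\lceil L\rceil},\qquad\lambda=\Lambda+4\sqrt\Lambda,$$
and add $\epsilon_nNb(\theta)\sin(\lambda\theta)1(|\theta|\le L^2/2)$ to the density of $\gamma$. This function is odd, so the total mass is unchanged. For $|\theta|\ge\Lambda^{-1/8}$ we have $b(\theta)\le\exp(-c\Lambda^{1/4})$, so (R.1) and (R.2) give $g_n'\ge g_n/2$. The mass added on $[0,\pi/\lambda]$ is $(2+o(1))\epsilon_nN/\Lambda$, which gives the separation.

Let $f_1$ be the resulting change in $f$. The function $b(\theta)\sin(\lambda\theta)$ has spectrum in $|\omega|\ge\Lambda+\sqrt\Lambda$, and the truncation alters it by $\tau_n$ in $L^2$. Thus $\|f_1\|_{L^2}\le C\sqrt Ne^{-\Lambda^{3/2}}$. So $n$ times the squared Hellinger distance for one observation is at most
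$$\int_{-L^2}^{L^2}\frac{f_1^2}{f}\,dy+\int_{|y|>L^2}|f_1|\,dy\le L^Ce^{-2\Lambda^{3/2}}+\tau_n\to0 .$$
This gives the total variation property.
\end{proof}

\section{Illustrations}\label{sec:ill}

\subsection{A fixed kernel}

Let $\sigma$ be fixed, and let $g$ be uniformly continuous with $g(x)\ge c(1+|x|)^{-A}$; a Student density is an example. Then
$$\rho_n\sim\max_j\hat w_j\sim2\|\hG-G_0\|\sim\frac{2\pi\sigma\|g\|}{\sqrt{\log n}}$$
in probability, while $\rho_n^\circ=O_P(n^{-1/2})$.

Theorem~\ref{thm:cover} allows sequences of densities. By the Arzel\`a--Ascoli theorem, its coverage guarantee is therefore uniform over any tight, uniformly equicontinuous class of densities sharing such a lower bound.

\subsection{Small noise}

If $\sigma\log^2n\to0$, the results apply to every uniformly continuous density. This includes the normal and gamma mixing densities simulated in \cite{CW}. Their design with $n=500$ and $\sigma=0.1$ has $\kappa_n\approx3.6$. For standard normal $g$ it gives $2\delta_n\|g\|\approx0.13$, compared with $0.06$ for the half-width of the $95\%$ Kolmogorov band. These are only evaluations of asymptotic formulas, but they suggest that the location update already matters in that example.

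\subsection{Arbitrary tails}

Condition (R.2) asks for so little mass that the user can supply it.

\begin{corollary}\label{cor:pad}
Let $G_0$ be fixed with any uniformly continuous density $g$, and let $0<\sigma_n\le1$ be arbitrary. Before computing the NPMLE, replace each observation, independently with probability $\sigma/L$, by the sum of a standard Cauchy variable and an independent $\mathrm N(0,\sigma^2)$ variable. Then the conclusions of Theorems~\ref{thm:limit} and~\ref{thm:cover} hold for the original $G_0$.
\end{corollary}

\begin{proof}
The modified data have mixing density
$$g_n(x)=(1-\sigma/L)\,g(x)+\frac{\sigma/L}{\pi(1+x^2)},$$
which satisfies (R.1). If $g(x)>0$, then $g\ge g(x)/2$ on some interval $[x-\epsilon,x+\epsilon]$. This gives (R.2) for those $n$ with $\sigma L^2\le\epsilon$. For the other $n$, the Cauchy term is at least $cL^{-7}$ on the interval in (R.2). Finally, the modification changes the mixing distribution function by at most $\sigma/L=o(\delta_n)$, which affects none of the limits.
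\end{proof}

\subsection{A band without simulation}

Under (R.1) and (R.2), or in the setting of Corollary~\ref{cor:pad}, the explicit band
$$\hG\pm\Big(\max_j\hat w_j+c_\alpha(0)/\sqrt n\Big)$$
also has lower limiting coverage at least $1-\alpha$. This follows from Theorem~\ref{thm:limit} and the inequality $M(\kappa)\le M(0)+\kappa\|g\|$. So Kolmogorov's band remains valid for the unobserved distribution once it is centered at the NPMLE and widened by the largest atom.

\section{Summary and Discussion}\label{sec:disc}

For a normal kernel with known variance, and under (R.1) and (R.2), the BBM inherits the frequentist validity of the Bayesian bootstrap band. The two updates of Cui and Walker have separate roles. When the noise is small, the weights reproduce the Brownian bridge of the sampling error. The locations add twice the deconvolution error. The second effect takes over at $\sigma\asymp\sqrt{\log n/n}$, and above that scale coverage is due to it alone.

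The results concern simultaneous bands of constant half-width. We make no claim for pointwise credible intervals, and the proof gives no reason to expect them to be valid above the critical scale, since the location update changes $G_\infty(t)$ appreciably only when $t$ is very close to an atom. The optimality in Theorem~\ref{thm:width} refers to (R.1) and (R.2), and does not exclude narrower bands under stronger smoothness assumptions. We have not treated discrete mixing distributions, other kernels or an unknown variance. For a fixed kernel and a light-tailed density, we have proved coverage only after the modification in Corollary~\ref{cor:pad}, and we do not know whether it is needed.

\end{document}
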